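# A Sharp Computational Threshold for Sparse Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bounded Component Analysis (SBCA) separates possibly dependent sources lying in the ℓ₁-norm ball by maximizing a nonconvex volume ratio. This article determines how widely the source samples must be scattered for separation to be computationally feasible in the worst case. Suppose that their convex hull contains the part of the ℓ₁-norm ball within κ inradii of the origin. Every κ > 1 is known to guarantee identifiability. We prove that the computational threshold is κ = √(π/2). At and above this value, a randomized polynomial-time algorithm returns a perfect separator from noiseless (over)determined mixtures. For square mixing, it also tolerates inverse-polynomial noise. For every fixed κ below this value, no quasi-polynomial-time algorithm can even guarantee constant correlation with a constant fraction of the sources, unless NP has randomized quasi-polynomial-time algorithms. The lower bound holds for noiseless orthogonal mixtures of very sparse sources with polynomially many samples.**

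***Index Terms*—Bounded Component Analysis, Sparse Source Separation, Polytopic Matrix Factorization, Sufficient Scattering, Computational Complexity**

## I. Introduction

Bounded Component Analysis (BCA) uses the geometry of the source domain, rather than statistical independence, to undo an unknown linear mixture [1], [2]. Babatas and Erdogan [3] developed its sparse version, in which the domain is the ℓ₁-norm ball. They proved that the global maximizers of a volume ratio are perfect separators when the samples include all vertices of this ball. Thus each source must, at some instants, be active alone and at full amplitude.

Tatli and Erdogan [4] replaced this local dominance requirement by *sufficient scattering*: the convex hull of the samples must contain the largest ellipsoid inscribed in the domain, with a restriction on the points of contact. For the simplex domain, the amount of scattering is measured by the uniform pixel purity level [5], or equivalently by the expanded scattering condition [6]. We use the same measure for the ℓ₁-norm ball, normalized by the inradius, and call it κ.

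These results describe the global optimum of a nonconvex problem. They leave open whether dependent sources without local dominance can actually be separated efficiently. The inscribed-ellipsoid method for the simplex [7] enumerates the facets of the data hull, of which there may be exponentially many. The reduction from ℓ_p-norm balls to Independent Component Analysis (ICA) [8] needs uniformly distributed samples, and dictionary learning guarantees such as [9] need a random coefficient model. On the negative side, minimum enclosing simplices [10], unrestricted dictionary learning [11], and the verification of sufficient scattering (see [12]) are NP-hard. Those results do not concern recovery from data that are promised to be scattered.

This article answers the question for every constant κ > 1. Its contributions are as follows:

- **An algorithm for κ ≥ √(π/2)** (Theorem 1). One convex program, polynomially many linear programs and an eigendecomposition give a perfect separator, and hence a global maximizer of the objective in [3]. No stochastic assumption is made on the sources.
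- **A matching lower bound for 1 < κ < √(π/2)** (Theorem 2). The sources are identifiable in this range. Nevertheless, even weak separation is impossible in quasi-polynomial time in the worst case, unless NP has randomized quasi-polynomial-time algorithms.

The constant has a geometric meaning. In high dimension, a typical ray from the origin leaves the ℓ₁-norm ball after about √(π/2) inradii. Once the data hull reaches this far, random rays meet true facets, provided that the correct Euclidean metric can be learned. Theorem 2 shows that no efficient method does better by any constant factor in κ.

Section II gives the setup. Section III presents the algorithm and Section IV proves the lower bound. Section V contains an example, and Section VI concludes.

| Notation | Explanation |
|---|---|
| $\mathcal B_1,\mathcal B_2,\mathcal B_\infty$ | unit norm balls in $\mathbb R^p$ |
| $\mathbf{Co}\,\mathcal S$ | convex hull of $\mathcal S$ |
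| $\lVert\mathbf B\rVert_2,\lVert\mathbf B\rVert_F,\lVert\mathbf B\rVert_*$ | spectral, Frobenius and nuclear norms |
| $(x)_+$ | $\max\{x,0\}$ |
| $\mu$ | $\sqrt{2/\pi}$ |
| $\boldsymbol\theta$ | uniformly random unit vector in $\mathbb R^p$ |
| $\operatorname{avg}_V t$ | average of $t_i$ over $i\in V$ |

TABLE I: Notation.

## II. Sparse BCA Setup with a Scattering Level

There are $p\ge2$ sources, with samples $\mathcal S=\{\mathbf s(1),\dots,\mathbf s(L)\}$ forming the columns of $\mathbf S$. We observe $\mathbf Y=\mathbf H\mathbf S$, where $\mathbf H$ is unknown and has full column rank. A matrix $\mathbf W$ with $p$ rows is called a *perfect separator* if $\mathbf G=\mathbf W\mathbf H$ is a signed permutation matrix. Inputs are rational, and running times refer to their bit length.

**Assumption S(κ):** For the given $\kappa>1$,
$$\mathcal B_1\cap\frac{\kappa}{\sqrt p}\mathcal B_2\ \subseteq\ \mathbf{Co}\,\mathcal S\ \subseteq\ \mathcal B_1. \tag{1}$$

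The inradius of $\mathcal B_1$ is $1/\sqrt p$. The assumption becomes stronger as κ grows, and $\kappa=\sqrt p$ is the local dominance assumption of [3]. Since (1) forces $\operatorname{rank}\mathbf S=p$, we keep $p$ independent rows of $\mathbf Y$ and take $\mathbf H$ to be square.

A matrix $\mathbf X$ of full row rank defines the norm
$$\|\mathbf x\|_{\mathbf X}=\min\{\|\mathbf c\|_1:\mathbf X\mathbf c=\mathbf x\}=\max\{\mathbf w^T\mathbf x:\|\mathbf X^T\mathbf w\|_\infty\le1\}. \tag{2}$$
Its unit ball is the convex hull of the columns of $\pm\mathbf X$, and every maximizer $\mathbf w$ is a subgradient at $\mathbf x$. We have $\|\mathbf H\mathbf x\|_{\mathbf Y}=\|\mathbf x\|_{\mathbf S}$. Assumption S(κ) implies
$$\|\mathbf x\|_1\le\|\mathbf x\|_{\mathbf S}\le\max\{\|\mathbf x\|_1,\ \kappa^{-1}\sqrt p\,\|\mathbf x\|_2\}\quad\text{for all }\mathbf x, \tag{3}$$
and it is equivalent to (3) when $\mathcal S=-\mathcal S$.

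The SBCA objective of [3] is
$$J(\mathbf W)=\frac{|\det\mathbf G|\sqrt{\det\hat{\mathbf R}(\mathcal S)}}{\big(\max_l\|\mathbf G\mathbf s(l)\|_1\big)^p},$$
where $\hat{\mathbf R}(\mathcal S)$ is the sample covariance, which is nonsingular under (1). The following statement is a case of the identifiability result in [4]. We include its short proof.

**Proposition 1:** Under S(κ) with $\kappa>1$, the maximizers of $J$ are the nonzero multiples of the perfect separators.

*Proof:* Scale $\mathbf G$ so that $\max_l\|\mathbf G\mathbf s(l)\|_1=1$. For each sign vector $\boldsymbol\sigma$, the vector $\mathbf G^T\boldsymbol\sigma$ lies in the polar of $\mathbf{Co}\,\mathcal S$, and hence in $\mathbf{Co}(\mathcal B_\infty\cup\kappa^{-1}\sqrt p\,\mathcal B_2)$. Points of this set have Euclidean norm at most $\sqrt p$, with equality only at sign vectors.

Averaging over $\boldsymbol\sigma$ gives $\|\mathbf G\|_F^2\le p$, so $|\det\mathbf G|\le1$. If equality holds, then $\mathbf G$ is orthogonal and every $\mathbf G^T\boldsymbol\sigma$ is a sign vector. Each column of $\mathbf G$ then has unit ℓ₁- and ℓ₂-norms, so $\mathbf G$ is a signed permutation. Signed permutations attain the bound. ∎

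## III. Polynomial-Time Separation for κ ≥ √(π/2)

### A. A Convex Volume Criterion

Covariance whitening does not orthogonalize $\mathbf H$ when the sources are correlated. We instead fit an ellipsoid using only the directions in which the data hull is narrowest. At the critical value of κ, a constant fraction of all directions still meet true facets.

**Lemma 1:** There is a rational constant $\alpha\in(0,1)$ such that
$$\Pr\big(\|\boldsymbol\theta\|_1\ge\mu\sqrt p+\tfrac14\big)\ge\alpha\qquad\text{for all }p\ge2.$$

*Proof:* Write $\boldsymbol\theta=\mathbf g/\|\mathbf g\|_2$ with $\mathbf g$ standard Gaussian. Then
$$\|\boldsymbol\theta\|_1-\mu\sqrt p=p^{-1/2}\sum_i\Big(|g_i|-\mu-\frac\mu2(g_i^2-1)\Big)+o_P(1).$$
This converges in distribution to a centered Gaussian of variance $1-3/\pi>0$, so the probability has a positive limit. It is also positive for each $p\ge2$, because $(1-\mu)\sqrt p>1/4$. ∎

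For a bounded random variable $X$, let
$$T(X)=\min_{\tau}\{\tau+\alpha^{-1}\mathbb E(X-\tau)_+\}$$
be the mean of its upper α-tail, also called conditional value-at-risk [13]. The functional $T$ is monotone, convex and positively homogeneous. By Jensen's inequality, replacing $X$ by a conditional expectation cannot increase it.

Let $\hat T$ be the same functional with $\boldsymbol\theta$ drawn from the empirical distribution of $M$ independent copies. Our criterion is the convex program
$$\text{maximize }\log\det\mathbf A\quad\text{subject to}\quad\mathbf A\succ0,\quad\hat T(\|\mathbf A\boldsymbol\theta\|_{\mathbf Y})\le\hat T(\|\boldsymbol\theta\|_1). \tag{4}$$
It is a tail version of the ℓ-position of convex geometry [14].

### B. The Algorithm

The parameters $M$ and $K$ are fixed polynomials in $p$.

1. Solve (4) to inverse-polynomial accuracy, obtaining $\mathbf A$.
2. Draw a fresh $\boldsymbol\theta$ and a uniform $\tau\in[1/8,1/4]$. Solve the linear program (2) for $\|\mathbf A\boldsymbol\theta\|_{\mathbf Y}$, and accept its maximizer if the value is at least $\mu\sqrt p+\tau$. Keep the first $K$ accepted vectors $\mathbf w_1,\dots,\mathbf w_K$. Abort if this takes more than $\lceil100K/\alpha\rceil$ draws.
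3. Put $\mathbf v_t=\mathbf A\mathbf w_t$, draw a uniform unit vector $\mathbf a$, and form
$$\mathbf C=\frac12\Big(\mathbf I+2\mathbf a\mathbf a^T-\frac1K\sum_{t=1}^K(\mathbf a^T\mathbf v_t)^2\mathbf v_t\mathbf v_t^T\Big). \tag{5}$$
Let the rows of $\hat{\mathbf O}$ be orthonormal eigenvectors of $\mathbf C$.
4. Let $\hat{\boldsymbol\Sigma}$ have columns $\operatorname{sign}(\hat{\mathbf O}\mathbf v_t)$, and output
$$\mathbf W=(\hat{\boldsymbol\Sigma}\hat{\boldsymbol\Sigma}^T)^{-1}\hat{\boldsymbol\Sigma}\,[\mathbf w_1\ \cdots\ \mathbf w_K]^T. \tag{6}$$

Step 3 is the classical fourth-order cumulant method of ICA [15]; see also [16]. It applies because the facet normals sampled in Step 2 have independent signs, however dependent the sources may be.

### C. Recovery Guarantee

**Theorem 1:** Suppose that S(κ) holds with $\kappa\ge\sqrt{\pi/2}$. The algorithm runs in polynomial time and returns a perfect separator with probability at least $2/3$.

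Moreover, there is an absolute constant $C$ with the following property. Suppose that $\mathbf H$ is square and the observations are $\mathbf H(\mathbf s(l)+\mathbf e(l))$, with arbitrary errors satisfying $\|\mathbf e(l)\|_2\le\nu\le p^{-C}$. Then, with probability at least $2/3$, there is a signed permutation $\boldsymbol\Pi$ such that
$$\|\mathbf W\mathbf H-\boldsymbol\Pi\|_2\le p^C\nu.$$

We prove both claims together, and we may take $\kappa=1/\mu$. Put $\epsilon=\nu\sqrt p$. Each error lies in $\epsilon\,\mathbf{Co}(\pm\mathcal S)$, so comparing support functions gives
$$(1+\epsilon)^{-1}\|\mathbf x\|_{\mathbf S}\le\|\mathbf H\mathbf x\|_{\mathbf Y}\le(1-\epsilon)^{-1}\|\mathbf x\|_{\mathbf S}. \tag{7}$$
Below, $c_0$ denotes a sufficiently small absolute constant.

**Lemma 2:** Let $0<\eta<1/2$, $\gamma=c_0\eta^2/p$ and $\epsilon\le\gamma$. For some $M=\operatorname{poly}(p/\eta)$, the following holds with probability at least $0.95$. Every feasible $\mathbf A$ whose objective in (4) is within $\gamma$ of the optimum satisfies $\|\mathbf H^{-1}\mathbf A-\mathbf O\|_2\le\eta$ for some orthogonal $\mathbf O$.

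*Proof:* Define $\Phi(\mathbf B)=T(\|\mathbf B\boldsymbol\theta\|_{\mathbf S})/T(\|\boldsymbol\theta\|_1)$. We claim that
$$\Phi(\mathbf B)\ge\|\mathbf B\|_*/p,\quad\text{with equality if $\mathbf B$ is orthogonal.} \tag{8}$$

Let $\mathbf D=(\mathbf B\mathbf B^T)^{1/2}$, so that $\mathbf B\boldsymbol\theta$ and $\mathbf D\boldsymbol\theta$ have the same law. By (3),
$$\|\mathbf D\boldsymbol\theta\|_{\mathbf S}\ge\operatorname{sign}(\boldsymbol\theta)^T\mathbf D\boldsymbol\theta.$$
By invariance under signed permutations, the conditional expectation of the right side given $\|\boldsymbol\theta\|_1$ is $\|\boldsymbol\theta\|_1\operatorname{tr}(\mathbf D)/p$. This proves the inequality in (8).

For orthogonal $\mathbf B$ we have $\mathbf D=\mathbf I$, and $\|\boldsymbol\theta\|_{\mathbf S}\le\max\{\|\boldsymbol\theta\|_1,\mu\sqrt p\}$. By Lemma 1, this maximum has the same upper α-tail as $\|\boldsymbol\theta\|_1$. This proves the equality.

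Next consider $\|\mathbf B\|_F=1$. Then $\|\mathbf B\boldsymbol\theta\|_{\mathbf S}\le\sqrt p$, so the minimum defining $T$ may be restricted to $\tau\in[0,\sqrt p]$. The function $\tau+\alpha^{-1}(\|\mathbf B\boldsymbol\theta\|_{\mathbf S}-\tau)_+$ is bounded by $O(\sqrt p)$ and is $O(\sqrt p)$-Lipschitz in $(\mathbf B,\tau)$. Also, $T(\|\mathbf B\boldsymbol\theta\|_{\mathbf S})\ge1/p$ by (8).

Apply Hoeffding's inequality on a net in these $p^2+1$ parameters, and likewise for $\|\boldsymbol\theta\|_1$. With $M=\operatorname{poly}(p/\gamma)$, homogeneity and (7) then give, with probability at least $0.95$,
$$\frac{\hat T(\|\mathbf H\mathbf B\boldsymbol\theta\|_{\mathbf Y})}{\hat T(\|\boldsymbol\theta\|_1)}=(1+O(\gamma))\,\Phi(\mathbf B)\qquad\text{for all }\mathbf B.$$

Let $\lambda_i$ be the singular values of $\mathbf H^{-1}\mathbf A$. Feasibility and (8) give $\sum_i\lambda_i\le p+O(p\gamma)$. Since $\mathbf H^{-1}(\mathbf H\mathbf H^T)^{1/2}$ is orthogonal, a multiple $(1-O(\gamma))(\mathbf H\mathbf H^T)^{1/2}$ is feasible. Near-optimality therefore gives $\sum_i\log\lambda_i\ge-O(p\gamma)$. Hence
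$$\sum_i(\lambda_i-1-\log\lambda_i)=O(p\gamma).$$
All terms are nonnegative, so $|\lambda_i-1|=O(\sqrt{p\gamma})\le\eta$. Take $\mathbf O$ to be the orthogonal polar factor. ∎

**Lemma 3:** Let $h=c_0/(Kp^{3/2})$. Suppose that $\|\mathbf H^{-1}\mathbf A-\mathbf O\|_2\le\eta\le h$ with $\mathbf O$ orthogonal, and that $\epsilon\le h$. Step 2 can be coupled with independent uniform sign vectors $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_K$ so that, with probability at least $0.95$, it does not abort and
$$\|\mathbf H^T\mathbf w_t-\boldsymbol\sigma_t\|_2=O(\epsilon\sqrt p/h)\qquad\text{for all }t. \tag{9}$$

*Proof:* For each draw, put $\mathbf x=\mathbf O\boldsymbol\theta$ and $\mathbf z=\mathbf H^{-1}\mathbf A\boldsymbol\theta$. Consider the ideal rule that accepts when $\|\mathbf x\|_1\ge\mu\sqrt p+\tau$. The signs of $\mathbf x$ are independent of its magnitudes, so the sign vectors accepted by this rule are independent and uniform. By Lemma 1 and Markov's inequality, it accepts $K$ draws in time with probability at least $0.99$.

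By (3), the ideal rule is equivalent to $\|\mathbf x\|_{\mathbf S}\ge\mu\sqrt p+\tau$. The value tested by the algorithm differs from $\|\mathbf x\|_{\mathbf S}$ by $O(h\sqrt p)$. Since $\tau$ is uniform, the two rules disagree with probability $O(h\sqrt p)$ per draw. In addition, $\min_i|x_i|\le2h$ has probability $O(hp^{3/2})$. For small $c_0$, with probability at least $0.99$ neither event occurs in any draw.

Consider an accepted draw, with $\boldsymbol\sigma=\operatorname{sign}(\mathbf x)$. Every $\mathbf x'$ within distance $2h$ of $\mathbf x$ has sign vector $\boldsymbol\sigma$. It also satisfies $\|\mathbf x'\|_1\ge\mu\sqrt p\|\mathbf x'\|_2$, because $4h\sqrt p\le1/8$. Thus (3) gives $\|\mathbf x'\|_{\mathbf S}=\boldsymbol\sigma^T\mathbf x'$. For every unit vector $\mathbf u$, the subgradient inequality and (7) now give
$$h\,\mathbf w^T\mathbf H\mathbf u\le\|\mathbf H(\mathbf z+h\mathbf u)\|_{\mathbf Y}-\|\mathbf H\mathbf z\|_{\mathbf Y}\le h\,\boldsymbol\sigma^T\mathbf u+O(\epsilon\sqrt p).$$
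This is (9). ∎

*Proof of Theorem 1:* Let $\mathbf o_i^T$ be the rows of $\mathbf O$. Since $\mathbf A$ is symmetric, $\mathbf v_t=(\mathbf H^{-1}\mathbf A)^T\mathbf H^T\mathbf w_t$. On the events of Lemmas 2 and 3,
$$\|\mathbf v_t-\mathbf O^T\boldsymbol\sigma_t\|_2=O\big(\sqrt p\,(\eta+\epsilon/h)\big).$$
If $\mathbf v_t$ is replaced by $\mathbf O^T\boldsymbol\sigma_t$, expanding the fourth moments shows that the expectation of (5), given $\mathbf a$, is
$$\mathbf C_0=\sum_i(\mathbf a^T\mathbf o_i)^2\mathbf o_i\mathbf o_i^T.$$

With probability at least $0.99$, all the numbers $|\mathbf a^T(\mathbf o_i\pm\mathbf o_j)|$ with $i\ne j$ are $\Omega(p^{-5/2})$. The eigenvalue gaps of $\mathbf C_0$ are then $\Omega(p^{-5})$. Choose $K$ to be a large constant times $p^{16}$. Then choose $\eta$, and finally the bound on $\epsilon$, to be sufficiently small inverse polynomials in $p$. Write $\boldsymbol\Sigma=[\boldsymbol\sigma_1\ \cdots\ \boldsymbol\sigma_K]$. Each ideal summand in (5) has Frobenius norm at most $p^2$. Chebyshev's inequality therefore gives, with probability at least $0.98$,
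$$\|\mathbf C-\mathbf C_0\|_2\le c_0p^{-6},\qquad\boldsymbol\Sigma\boldsymbol\Sigma^T\succeq\tfrac K2\mathbf I.$$

By eigenvector perturbation, the rows of $\hat{\mathbf O}$ are within $1/(8\sqrt p)$ of the rows of $\boldsymbol\Pi\mathbf O$ for a signed permutation $\boldsymbol\Pi$. Consequently, $\hat{\boldsymbol\Sigma}=\boldsymbol\Pi\boldsymbol\Sigma$ exactly. Substituting in (6) and using (9),
$$\|\mathbf W\mathbf H-\boldsymbol\Pi\|_2\le\sqrt2\max_t\|\mathbf H^T\mathbf w_t-\boldsymbol\sigma_t\|_2=O(\nu p/h).$$
This is the asserted bound, and it vanishes when $\nu=0$. The total failure probability is below $1/3$.

It remains to check the running time. The constraint in (4) and its subgradients are evaluated by linear programming. By (3) and (7), the singular values of $\mathbf H$ lie in $[2^{-B},2^B]$ for some $B$ polynomial in the input length. By Lemma 2, we may impose such bounds on $\mathbf A$ and use the ellipsoid method [17]. Random vectors, thresholds and eigenvectors need only inverse-polynomial precision, since their errors are absorbed by the slack above. The linear programs in Step 2 and the expression (6) are computed exactly in rational arithmetic. ∎

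## IV. Intractability for κ < √(π/2)

### A. Statement and Tools

For $0<c<1$, say that a $p\times p$ matrix $\mathbf W$ is a *$c$-weak separator* if there are at least $cp$ source indices $i$ for which some row $r$ of $\mathbf G=\mathbf W\mathbf H$ satisfies
$$|G_{ri}|\ge c\,\|\mathbf G_{r,:}\|_2>0.$$
Every perfect separator is $c$-weak. Quasi-polynomial time means time $\exp((\log x)^{O(1)})$ on inputs of length $x$.

**Theorem 2:** Fix $1<\kappa<\sqrt{\pi/2}$ and $0<c<1$. Suppose that a randomized quasi-polynomial-time algorithm returns a $c$-weak separator, with probability at least $2/3$, on every noiseless input satisfying S(κ). Then every problem in NP has a randomized quasi-polynomial-time algorithm with one-sided error.

The conclusion holds even if the algorithm is only required to succeed when $\mathbf H$ is orthogonal, $L\le p^{C(\kappa)}$, and each source sample has at most $\sqrt{\log_2p}$ nonzero entries. Here $C(\kappa)$ depends only on κ.

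The proof encodes a satisfying assignment of a formula as a low-degree polynomial. Each value of the polynomial selects an orthonormal basis for one block of sources. The samples are computed from local information about the formula, without knowing the assignment. The main difficulty is to show that they satisfy (1) exactly, including on the boundary of $\mathcal B_1$.

We use three published results. Degrees are total degrees, and $\mathbb F$ is a finite field.

- **Isolation [18].** A randomized polynomial-time reduction maps unsatisfiable formulas to unsatisfiable 3-CNF formulas. It maps satisfiable formulas, with inverse-polynomial probability, to 3-CNF formulas with exactly one satisfying assignment.
- **Low-degree test [19, Theorem 1.5].** There is an absolute $\tau_0>0$ with the following property. Let $\beta>2(d/|\mathbb F|)^{\tau_0}$ and $h:\mathbb F^m\to\mathbb F$. Assign to every line a univariate polynomial of degree at most $d$. Suppose that the polynomial of a random line agrees with $h$ at a random point of that line with probability at least $\beta$. Then some $m$-variate polynomial of degree at most $d$ agrees with $h$ on at least a $\beta/2$ fraction of $\mathbb F^m$.
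- **List decoding [20].** There is an absolute $C_0$ with the following property. Given $h:\mathbb F^m\to\mathbb F$ and $\beta>C_0\sqrt{d/|\mathbb F|}$, a randomized algorithm running in time polynomial in $|\mathbb F|^m$ outputs a list of functions. With high probability, the list contains every polynomial of degree at most $d$ that agrees with $h$ on at least a $\beta$ fraction of the points.

We also need bases in only a few of which any given vector is unusually flat. The argument is the usual one for global versions of Dvoretzky's theorem [21].

**Lemma 4:** For each $0<\delta<1$ there is an integer $b$ with the following property. In time polynomial in $k$, one can sample $k$ rational orthogonal matrices $\mathbf U_a\in\mathbb R^{k\times k}$ such that, with probability tending to one as $k\to\infty$:

- (a) for every $\mathbf z$, at most $b$ indices $a$ satisfy $\|\mathbf U_a\mathbf z\|_1>(\mu+\delta)\sqrt k\,\|\mathbf z\|_2$;
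- (b) rows of different matrices have inner products of magnitude at most $k^{-1/3}$.

*Proof:* First take independent Haar matrices. The function $\|\cdot\|_1/\sqrt k$ is 1-Lipschitz and has mean $\mu+o(1)$ on the unit sphere. For a fixed unit vector $\mathbf z$, its value at $\mathbf U_a\mathbf z$ therefore exceeds $\mu+\delta/3$ with probability at most $e^{-c_0\delta^2k}$, for large $k$.

Take a $\delta/3$-net of the sphere with at most $(9/\delta)^k$ points. The probability that some net point has $b$ such indices is at most $(9/\delta)^kk^be^{-c_0\delta^2kb}$. This tends to zero for a large constant $b$, which proves (a) with $2\delta/3$ in place of $\delta$. Concentration and a union bound give (b) with $k^{-1/3}/2$.

Finally, write each matrix as a product of at most $k$ Householder reflections, and round their normal vectors to $O(\log k)$ bits. The resulting products are rational and exactly orthogonal, and their errors fit in the remaining slack. ∎

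### B. Construction of the Mixtures

Fix the constants
$$\rho=\frac1\kappa,\qquad\delta=\frac{\rho-\mu}{3},\qquad\zeta=\frac{\delta^2}{2},\qquad\beta=\frac{\delta^2\zeta^2}{16b},\qquad D=2+3b\lceil8/\beta\rceil,$$
where $b$ comes from Lemma 4. The hypothesis $\kappa<\sqrt{\pi/2}$ is used precisely to make $\delta$ positive.

Given a 3-CNF formula in $n$ variables, let $d=\lceil\log_2n\rceil$. Choose a prime $k\in[d^2,2d^2]$, and set
$$\mathbb F=\mathbb F_k,\qquad R=k^{D+1},\qquad m=2R^2,\qquad N=k^m,\qquad p=kN.$$
Then $\log p=(\log n)^{O(1)}$. We assume that $n$ is large. All $o(1)$ terms refer to $n\to\infty$ and are uniform over the formula and over the vectors and subspaces considered. Fix matrices $\mathbf U_a$, $a\in\mathbb F$, as in Lemma 4.

*Encoding.* Let $\mathcal I\subset\mathbb F^m$ consist of the nonnegative integer vectors with coordinate sum at most $d$. Every function on $\mathcal I$ extends uniquely to a polynomial of degree at most $d$, because the basis $\prod_r\binom{x_r}{a_r}$, $\mathbf a\in\mathcal I$, has a unitriangular evaluation matrix on $\mathcal I$.

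Since $|\mathcal I|\ge2^d\ge n$, we can identify the variables with $n$ points of $\mathcal I$. Impose the following *constraints* on a polynomial:

- its value at each variable point lies in $\{0,1\}$;
- its value at each other point of $\mathcal I$ is zero;
- each clause is satisfied.

Each constraint reads at most three points. Polynomials of degree at most $d$ that obey all constraints correspond bijectively to satisfying assignments.

*Samples.* Write $\mathbf y\in\mathbb R^p$ as blocks $\mathbf y_i\in\mathbb R^k$, indexed by $i\in\mathbb F^m$. For a $D$-dimensional affine subspace $V\subset\mathbb F^m$, let $\mathcal A(V)$ be the set of polynomials of degree at most $d$ on $V$ that obey every constraint whose points all lie in $V$. If some $\mathcal A(V)$ is empty, the formula is unsatisfiable and we stop. Otherwise, define the polytope
$$\mathcal Q_V=\Big\{\mathbf y:\ \mathbf y_i=\mathbf 0\text{ for }i\notin V,\quad\max_{g\in\mathcal A(V)}\sum_{i\in V}\|\mathbf U_{g(i)}\mathbf y_i\|_1\le1\Big\}. \tag{10}$$
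The columns of $\mathbf Y$ are the vertices of all the polytopes $\mathcal Q_V$.

Each $\mathcal Q_V$ has dimension $R$ and is described by at most $k^{k^D}2^R\le2^{2R}$ inequalities. Its vertices are found by trying at most $2^{2R^2}\le N$ subsets of these inequalities. There are at most $N^{D+1}$ subspaces $V$. Hence $L\le p^{D+2}$, and $\mathbf Y$ is constructed in time $p^{O(1)}$, which is quasi-polynomial in $n$.

*Hidden sources.* From now on, suppose that the formula has exactly one satisfying assignment, with polynomial $f$. Define the orthogonal matrix and the sources
$$\mathbf H=\operatorname{blockdiag}\big(\mathbf U_{f(i)}^T\big)_{i\in\mathbb F^m},\qquad\mathbf S=\mathbf H^T\mathbf Y.$$
Since $f|_V\in\mathcal A(V)$, all source samples lie in $\mathcal B_1$. The sample set is symmetric, and each sample has at most $R\le\sqrt{\log_2p}$ nonzero entries.

### C. Excluding False Local Polynomials

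Call $g\in\mathcal A(V)$ *false* if $g\ne f|_V$. A maximum over an empty set of false polynomials is taken to be zero. The next lemma shows that, for suitably chosen $V$, no false polynomial often takes values in prescribed short lists. Its first step is the standard passage from a low-degree test to its list form [22].

**Lemma 5:** Let $\Lambda(i)\subset\mathbb F$, $i\in\mathbb F^m$, be sets of size at most $b$. There is a set $Z$ of at most $D-2$ points with the following property. Let $V_0\supset Z$ be any affine subspace of dimension $D-2$, and let $V$ be a uniformly random $D$-dimensional affine subspace containing $V_0$. Then
$$\mathbb E\max_{g\text{ false}}\frac{|\{i\in V:g(i)\in\Lambda(i)\}|}{|V|}\le b\beta+o(1). \tag{11}$$

*Proof:* Choose functions $h_1,\dots,h_b$ with $\Lambda(i)\subset\{h_1(i),\dots,h_b(i)\}$. Let $\mathcal L_r$ be the set of polynomials of degree at most $d$ that agree with $h_r$ on at least a $\beta/4$ fraction of $\mathbb F^m$. Distinct polynomials agree on at most a $d/k=o(1)$ fraction. Hence $|\mathcal L_r|<\lceil8/\beta\rceil$: otherwise, the union of that many agreement sets would have density at least $2-o(1)$.

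Let $X_r$ be the set of points where $h_r$ differs from every member of $\mathcal L_r$. For a line $\ell$, define
$$\phi_r(\ell)=\frac1k\max_{\deg g\le d}|\{i\in\ell\cap X_r:g(i)=h_r(i)\}|.$$
We claim that $\mathbb E\,\phi_r(\ell)\le\beta$ for a uniform line $\ell$.

Suppose otherwise, and apply the low-degree test to the function that equals $h_r$ on $X_r$ and $x_1^{d+1}$ elsewhere. Some polynomial of degree at most $d$ has agreement at least $\beta/2$ with this function. Points outside $X_r$ contribute at most $(d+1)/k<\beta/4$. The polynomial therefore belongs to $\mathcal L_r$ and agrees with $h_r$ somewhere in $X_r$, a contradiction.

By uniqueness, each member of $\bigcup_r\mathcal L_r$ other than $f$ violates a constraint. Choose one violated constraint for each, and let $Z$ consist of their points. Then $|Z|\le D-2$. If $V\supset Z$, no false $g\in\mathcal A(V)$ is the restriction of a member of $\bigcup_r\mathcal L_r$. So the points $i\in V\setminus X_r$ with $g(i)=h_r(i)$ form at most a $|\mathcal L_r|d/k=o(1)$ fraction of $V$.

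Counting the remaining agreements along lines, the maximum in (11) is at most
$$\sum_{r=1}^b\mathbb E_{\ell\subset V}\,\phi_r(\ell)+o(1).$$

It remains to compare a random line of a random $V$ with a uniform line. Choose two independent uniform points, either in $\mathbb F^m$ or in a random $V$. In both experiments, the two points and $V_0$ span an affine subspace of dimension $D$ with probability $1-O(1/k)$. Conditioned on this event, both experiments are uniform on the same set of pairs. The two distributions of lines are thus within $O(1/k)$ in total variation, and (11) follows. ∎

### D. Scattering of the Hidden Sources

**Lemma 6:** The sources constructed in Section IV-B satisfy S(κ).

*Proof:* Fix $\mathbf y\ne\mathbf 0$ and let $\mathbf s=\mathbf H^T\mathbf y$. We must prove the upper bound in (3):
$$\|\mathbf y\|_{\mathbf Y}\le\max\{\|\mathbf s\|_1,\ \rho\sqrt p\,\|\mathbf s\|_2\}. \tag{12}$$
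Averages without a subscript are over $\mathbb F^m$. Put $v_i=\sqrt k\,\|\mathbf y_i\|_2$, and scale $\mathbf y$ so that $\operatorname{avg}v^2=1$. Then $\sqrt p\,\|\mathbf s\|_2=N$. Define
$$u_i=\|\mathbf U_{f(i)}\mathbf y_i\|_1\le v_i,\qquad t_i=u_i+(\rho-\operatorname{avg}u)_+.$$
The right side of (12) equals $\sum_it_i$. Also, $\operatorname{avg}t\ge\rho$ and $\operatorname{avg}t^2\le4$.

Call a weight vector $\boldsymbol\lambda\in\mathbb R_+^N$ *valid* if
$$\|(\lambda_i\mathbf y_i)_i\|_{\mathbf Y}\le\sum_i\lambda_it_i.$$
Valid vectors form a convex cone, and (12) says that the all-ones vector $\mathbf 1$ is valid. By (10), a vector supported in $V$ is valid whenever
$$\sum_i\lambda_i\|\mathbf U_{g(i)}\mathbf y_i\|_1\le\sum_i\lambda_it_i\qquad\text{for every false }g\in\mathcal A(V). \tag{13}$$
For $g=f|_V$, the same inequality holds automatically, since $u_i\le t_i$.

*Step 1: valid vectors on subspaces.* Let
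$$\Lambda(i)=\{a:\|\mathbf U_a\mathbf y_i\|_1>(\mu+\delta)v_i\}.$$
These sets have size at most $b$ by Lemma 4, and
$$\|\mathbf U_a\mathbf y_i\|_1\le(\mu+\delta)v_i+v_i1_{a\in\Lambda(i)}\qquad\text{for all }a,i. \tag{14}$$
Take $Z$ from Lemma 5. Fix any $j\in\mathbb F^m$, and choose a $(D-2)$-dimensional affine subspace $V_0\supset Z\cup\{j\}$. Let $V\supset V_0$ be random as in Lemma 5, and write $V^\circ=V\setminus V_0$.

The sets $\operatorname{aff}(V_0\cup\{i\})\setminus V_0$ partition $\mathbb F^m\setminus V_0$ into equal classes, which are the points of a projective space. The set $V^\circ$ is the union of the $k+1$ classes on a uniform projective line. Two distinct random classes on this line form a uniform pair of distinct classes, so their averages are nonpositively correlated.

It follows that, for any function $\psi$ with $\operatorname{avg}\psi^2\le4$, the variable $\operatorname{avg}_{V^\circ}\psi$ has variance $O(1/k)$. Its mean is $\operatorname{avg}\psi+o(1)$, by Cauchy–Schwarz and $|V_0|/N=o(1)$. Now define
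$$\xi(V)=(\operatorname{avg}_{V^\circ}v-1)_++(\rho-\operatorname{avg}_{V^\circ}t)_++\max_{g\text{ false}}\operatorname{avg}_{V^\circ}\big(v_i1_{g(i)\in\Lambda(i)}\big).$$
The first two terms have expectation $o(1)$. For the third, apply Cauchy–Schwarz over $V^\circ$ and then over the choice of $V$. Since $|V^\circ|/|V|=1-k^{-2}$, Lemma 5 gives
$$\mathbb E\,\xi(V)\le\sqrt{b\beta}+o(1)=\delta\zeta/4+o(1).$$
Call $V$ *good* if $\xi(V)\le\delta$. This has probability at least $1-\zeta/4-o(1)$.

Let $\mathbf e_j$ be the $j$-th coordinate vector of $\mathbb R^N$. For a good $V$ and any $\gamma\ge0$ with $\gamma v_j\le\delta$, consider
$$\boldsymbol\lambda=\frac{\mathbf 1_{V^\circ}}{|V^\circ|}+\gamma\mathbf e_j.$$
Block $j$ contributes at most $\gamma v_j\le\delta$ to the left side of (13). By (14) and $\mu+\delta\le1$, the left side minus the right side is at most
$$(\mu+\delta)+\delta-\rho+\xi(V)\le\mu+3\delta-\rho=0.$$
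Thus $\boldsymbol\lambda$ is valid.

*Step 2: nearly uniform valid vectors.* Let $\boldsymbol\omega^{(j)}$ be the average of $\mathbf 1_{V^\circ}/|V^\circ|$ over the good subspaces. The average over all subspaces is uniform on $\mathbb F^m\setminus V_0$. For large $n$, therefore, $\boldsymbol\omega^{(j)}$ is a probability vector with entries at most $(1+\zeta)/N$. By convexity,
$$\boldsymbol\omega^{(j)}+\gamma\mathbf e_j\quad\text{is valid whenever }\gamma\ge0\text{ and }\gamma v_j\le\delta. \tag{15}$$
We obtain such a vector for every $j$.

*Step 3: an exactly uniform valid vector.* For a probability vector $\boldsymbol\pi\in\mathbb R^N$, define the deficit
$$\mathbf r(\boldsymbol\pi)=\frac{1+\zeta}{N}\mathbf 1-\sum_j\pi_j\boldsymbol\omega^{(j)}.$$
Its entries lie in $[0,(1+\zeta)/N]$ and sum to $\zeta$. Hence
$$\sum_jr_jv_j\le\Big(\sum_jr_j\Big)^{1/2}\Big(\sum_jr_jv_j^2\Big)^{1/2}\le\sqrt{\zeta(1+\zeta)}<\delta.$$
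Consequently, the continuous map
$$\Psi(\boldsymbol\pi)_j=\frac{r_jv_j}{\delta}+\frac1N\Big(1-\sum_i\frac{r_iv_i}{\delta}\Big)$$
sends the probability simplex into itself. By Brouwer's theorem it has a fixed point. At this point, $\pi_j>r_jv_j/\delta\ge0$ for all $j$, so $\gamma_j=r_j/\pi_j$ is allowed in (15). Therefore
$$\sum_j\pi_j\big(\boldsymbol\omega^{(j)}+\gamma_j\mathbf e_j\big)=\frac{1+\zeta}{N}\mathbf 1$$
is valid, which proves (12). ∎

### E. Decoding a Weak Separator

*Proof of Theorem 2:* Apply isolation, construct $\mathbf Y$, and run the supposed algorithm within its time bound. Suppose that the formula has a unique satisfying assignment and that the bases satisfy Lemma 4. By Lemma 6 and Section IV-B, the input meets all the restrictions in the theorem. With probability at least $2/3$, we thus obtain a $c$-weak separator $\mathbf W$. We now recover $f$ from it.

For each pair $(i,a)$, form $k$ *atoms* by placing a row of $\mathbf U_a$ in block $i$ and zeros elsewhere. The columns of $\mathbf H$ are the atoms of the pairs $(i,f(i))$. Mark an atom $\mathbf q$ if some nonzero row $\mathbf w^T$ of $\mathbf W$ satisfies $|\mathbf w^T\mathbf q|\ge c\|\mathbf w\|_2$. Since $\mathbf H$ is orthogonal, at least $cp$ of its columns are marked.

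By Lemma 4(b), the Gram matrix of any $\lceil3/c^2\rceil$ atoms has norm $1+o(1)$. If a single row marked them all, this norm would be at least 3. Hence each row marks at most $4/c^2$ atoms, and at most $4p/c^2$ atoms are marked in total.

Call $(i,a)$ *popular* if at least $ck/2$ of its atoms are marked. There are at most $8N/c^3$ popular pairs, and at least $cN/2$ of the pairs $(i,f(i))$ are popular. At most $cN/4$ points have more than $32/c^4$ popular labels. So at least $cN/4$ points $i$ have $f(i)$ among their at most $32/c^4$ popular labels.

For each $r\le32/c^4$, let $h_r(i)$ be the $r$-th popular label at $i$, or zero if there is none. One of these functions agrees with $f$ on at least a $c^5/128$ fraction of $\mathbb F^m$. Since $d/k\to0$, list decoding all of them produces, with high probability, a list containing $f$.

Evaluate each listed function at the variable points, and accept only if this yields a satisfying assignment. Unsatisfiable formulas are never accepted. Satisfiable formulas are accepted with inverse-polynomial probability, which repetition raises to $2/3$. Every step takes quasi-polynomial time. ∎

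## V. An Example Without Local Dominance

Suppose that the samples include all vectors with exactly $t$ nonzero entries, each equal to $\pm1/t$. Their convex hull is $\mathcal B_1\cap t^{-1}\mathcal B_\infty$, which contains $\mathcal B_1\cap t^{-1}\mathcal B_2$. Thus (1) holds with $\kappa=\sqrt p/t$, and Theorem 1 applies when $t\le\sqrt{2p/\pi}$.

For $t=2$ and $p\ge7$, this uses $2p(p-1)$ samples, in none of which a source is active alone. One may append any number of further samples from $\mathcal B_1$, even ones chosen to make the sources strongly correlated. Condition (1), and therefore the recovery guarantee, continues to hold.

## VI. Conclusion

Identifiability and efficient separation begin at different scattering levels in sparse BCA. Every $\kappa>1$ determines the sources, and every $\kappa\ge\sqrt{\pi/2}$ permits their exact recovery from noiseless mixtures in randomized polynomial time. For each constant in between, even weak separation is intractable, provided that NP has no randomized quasi-polynomial-time algorithms. By Proposition 1, the same threshold governs global maximization of the SBCA objective.

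The lower bound is a worst-case statement and does not exclude efficient methods for particular source distributions. The polynomial exponents in Theorem 1 have not been optimized.
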